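# Optimal Agnostic Learning of Deterministic Labels with and without Unlabeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study agnostic binary classification when the label is a fixed but arbitrary function of the input. Consider classes of VC dimension $d$ in which any two hypotheses disagree on at most $D$ points. With $n$ labeled and $u$ unlabeled examples, we show that the minimax expected excess risk is, up to universal constants,
$$\min\left\{\sqrt{\frac dn},\ \ \frac{d^{2/3}D^{1/3}}{n}+\frac1n\min\Big\{d\log\log\frac nd,\ \sqrt{\frac{dD}{1+u/n}}\Big\}\right\},$$
provided that $D\le e^d$ or $n$ is at most triply exponential in $d$. For $d=1$ we determine the risk for all $n,u,D$, and the iterated logarithm then carries the exponent $2/3$. Earlier bounds were tight only up to logarithmic factors, and these factors conceal a qualitative effect. Although the model assumes no relation between the input distribution and the labels, unlabeled data can lower the minimax risk by an unbounded factor. For every $d$, the largest gain is $\Theta((D/d)^{1/6})$, and $\Theta((D/d)^{1/3})$ inputs per label are necessary and sufficient to obtain it.

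## 1. Introduction

In many classification tasks the input determines the label. A program passes a test suite or fails it, and it does the same on every run. The rule behind the labels is usually too complicated to lie in our hypothesis class, so we only ask to predict as well as the best hypothesis. This is *agnostic learning with deterministic labels*. Two effects compete in this model. On a large domain, an unstructured labeling is as hard to predict as noise. But a label seen once is known for good, so a learner with a memory can be right where the best hypothesis is wrong.

Which effect wins depends on the *diameter* $D$ of the class, the largest number of points on which two hypotheses disagree. The excess risk of a VC class is of order $1/\sqrt n$ when $D$ is infinite (Kääriäinen, 2006; Ben-David & Urner, 2014), and it is $\tilde O(D/n)$ otherwise (Ben-David & Urner, 2014). Bousquet & Zhivotovskiy (2021) extended the fast rate to bounded noise. Recently, Ben-David et al. (2026) reduced the dependence on the diameter to $D^{1/3}$ and showed that this is tight up to logarithmic factors.

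A second line of work asks whether unlabeled data helps when nothing links the inputs to the labels (Ben-David et al., 2008). In the realizable and the usual agnostic models, the minimax rates $d/n$ and $\sqrt{d/n}$ do not change even if the input distribution is known (Devroye et al., 1996). Gains have been shown for particular families of distributions (Darnstädt et al., 2013; Göpfert et al., 2019). With deterministic labels, they have been shown for learners that must output a member of the class (Ben-David & Urner, 2014). This leaves the following question: *What is the minimax risk with deterministic labels, up to constants, and does unlabeled data change it for unrestricted learners?*

We first prove a lower bound with a term that earlier bounds do not have. It grows like $\log\log n$, and it shrinks when unlabeled data is added. It arises because a learner cannot tell a point of appreciable probability from a very rare point that happened to be drawn.

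We then give a learner that matches the bound. Its main component is a majority vote of three classifiers, whose excess risk depends on the complexity of the class *on the mistakes of the comparator*. These are also the points where memorization pays, so the two effects can be traded without logarithmic loss.

Together, the bounds give the risk with a known input distribution and the largest gain from unlabeled data, for all $d$ and $D$. They give the whole tradeoff between $n$ and $u$ except in one range, where both $D$ and $\log\log n$ exceed $e^d$ and $d\ge2$.

## 2. Setup

Let $\mathcal X$ be a countably infinite domain. We identify a classifier with the set of points it labels positive. An instance consists of a distribution $P$ on $\mathcal X$ and an arbitrary set $Y\subseteq\mathcal X$ of positive points. The error of $h$ is $P(h\triangle Y)$. The diameter of a class $\mathcal F$ is $\sup_{f,f'\in\mathcal F}|f\triangle f'|$.

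The learner receives $n$ independent draws from $P$ with their labels, and $u$ further draws without labels. By $u=\infty$ we mean that it is given $P$. It may randomize, it may output any set $\hat h$, and its running time is unrestricted.

For weights $w_x$ we write $w(T)=\sum_{x\in T}w_x$. The *trace* of $f$ on $T$ is $f\cap T$. The symbols $\lesssim$, $\asymp$ and $C$ refer to universal constants, and logarithms are natural.

## 3. Limits of Learning with Deterministic Labels

We first define the minimax risk. We then state the lower bound and compare it with the upper bounds and with earlier results.

### 3.1. Minimax Framework

The minimax risk of a class is
$$R(\mathcal F;n,u)=\inf_{\hat h}\ \sup_{P,Y}\ \Big(\mathbb E\,P(\hat h\triangle Y)-\inf_{f\in\mathcal F}P(f\triangle Y)\Big).$$
Let $R_{d,D}(n,u)$ be its supremum over classes of VC dimension at most $d$ and diameter at most $D$. We assume $1\le d\le\min\{n,D\}$ and write
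$$m=\frac Dd,\qquad \kappa=1+\frac un,\qquad J=\log\log\frac{e^en}{d}.$$
All three are at least 1. Our bounds have the form
$$\Phi_\alpha=\min\left\{\sqrt{\frac dn},\ \ \frac dn\Big(m^{1/3}+\min\big\{J^\alpha,\sqrt{m/\kappa}\big\}\Big)\right\}.$$

### 3.2. Minimax Lower Bound

**Theorem 1.** *For all $d,D,n,u$, we have $R_{d,D}(n,u)\gtrsim\Phi_\alpha$ with $\alpha=\max\{\frac23,\frac d{d+2}\}$.*

Theorem 2 below gives the upper bound $\Phi_1$ for all $d$, and $\Phi_{2/3}$ for $d=1$. The two theorems have the following consequences.

**Corollary 1.**

1. *If $\min\{m,J\}\le e^d$, then $R_{d,D}(n,u)\asymp\Phi_1$. For $d=1$, we always have $R_{1,D}(n,u)\asymp\Phi_{2/3}$.*
2. *For all $d,D,n$, we have $R_{d,D}(n,\infty)\asymp\min\{\sqrt{d/n},\ d^{2/3}D^{1/3}/n\}$.*
3. *For all $d,D,n,u$, we have $R_{d,D}(n,u)/R_{d,D}(n,\infty)\lesssim1+m^{1/6}/\sqrt\kappa$. This order is attained whenever $J\ge m$.*
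4. *The supremum of $R(\mathcal F;n,0)/R(\mathcal F;n,\infty)$ over classes of VC dimension one is $\Theta(J^{2/9})$.*

**Comparison with upper bounds:** If $d\ge2$ and both $m$ and $J$ exceed $e^d$, our bounds can differ by a factor of up to $J^{2/(d+2)}$. We have not closed this gap. It does not affect parts 2–4 of the corollary.

**Comparison with the cube-root bound:** Ben-David et al. (2026) state a sample complexity of $\tilde O(D^{1/3}/\varepsilon)$. Our results show that, in expectation, the rate $d^{2/3}D^{1/3}/n$ is exact when $P$ is known and $n\ge d^{1/3}D^{2/3}$. When $P$ is unknown, the correction is additive and at most of order $dJ/n$. Some dependence on $n$ is necessary: a factor polylogarithmic in $D$ would not suffice.

**Comparison with other models:** For any class with finite VC dimension, knowing $P$ changes the realizable and agnostic minimax risks by at most a constant factor. Deterministic labels lie between these two models, and yet part 4 shows that the factor is unbounded already in VC dimension one.

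**Proof sketch:** The term $m^{1/3}$ comes from drawing the labeling at random, so that it acts as noise until points repeat. This device was used in the present model by Kääriäinen (2006) and Ben-David & Urner (2014), and for deterministic bandit rewards by Wang et al. (2017).

For the second term we also randomize $P$. We scatter positive *decoy* points that are too rare to repeat, so memorizing them gains almost nothing. There are so many decoys that some mostly negative hypotheses collect as many positive examples as a good hypothesis does.

If $N$ decoys are not to repeat, each can be drawn with probability about $N^{-1/2}$. A class has at most about $N^d$ traces on them, so one hypothesis can collect $O(d)$ of them. We stack groups of decoys whose sizes grow doubly exponentially, which leaves room for about $J$ groups. The deception fails once more than about $d$ positive examples of the good hypothesis are seen again, with or without a label. This gives the cap $\sqrt{m/\kappa}$. Appendix A has the full proof.

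## 4. Attaining the Limits

We now describe the learner. It reduces the class to a finite one, selects a classifier, and corrects it from memory.

### 4.1. The Learner

Fix $f_0\in\mathcal F$, and replace each $f$ by $f\triangle f_0$ and $Y$ by $Y\triangle f_0$. This preserves errors and the VC dimension. We may therefore assume that $\emptyset\in\mathcal F$ and that $|f|\le D$ for all $f\in\mathcal F$.

Let $t_x=nP(x)/20$ and $\kappa'=\min\{\kappa,m\}$. The learner cuts its data into independent blocks of Poisson size. Half of the labeled examples supply six labeled blocks, in each of which $x$ occurs $\mathrm{Poisson}(t_x)$ times. The remaining examples supply two unlabeled blocks, in each of which $x$ occurs $\mathrm{Poisson}(\kappa't_x)$ times.

A *$q$-sample* is the set of points that occur exactly once in a labeled block. It contains each $x$ independently with probability $q_x=t_xe^{-t_x}$. We write $\mathcal L(h)=q(h\triangle Y)$. The learner has three stages, which use separate blocks.

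1. **Screen.** Build a finite list $\mathcal G$ of sets, each a union of at most two hypotheses (Section 4.2). Let $\mathcal H=\{g\cap f:g\in\mathcal G,\ f\in\mathcal F\}$.
2. **Select.** For $f,g,h\in\mathcal H$, let $A(f,g,h)$ be the set of points where $f$ alone is wrong, and $B(f,g,h)$ the set where $f$ alone is right. Given a $q$-sample $S$, put
$$\gamma(f)=\max_{g,h\in\mathcal H}\Big(\tfrac14|S\cap A(f,g,h)|-|S\cap B(f,g,h)|\Big)\ \ge0 .$$
Let $\hat f$ minimize $|S\cap(f\triangle Y)|-\gamma(f)$ over $\mathcal H$. Let $\hat h$ be the majority vote of $\hat f$ and a pair attaining $\gamma(\hat f)$.
3. **Memorize.** Overwrite $\hat h$ with the labels seen in the last labeled block.

**Theorem 2.** *For all $d,D,n,u$, we have $R_{d,D}(n,u)\lesssim\Phi_1$. For $d=1$, we have $R_{1,D}(n,u)\lesssim\Phi_{2/3}$.*

Empirical risk minimization attains $\sqrt{d/n}$, and the learner above attains the other term. The analysis rests on the following guarantee, which holds for any finite class.

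**Theorem 3.** *Fix $h^*\in\mathcal H$ and let $W^*=h^*\triangle Y$. Let $\mathcal N(r)$ be the covering number of $\mathcal H$ at radius $r$ in the pseudometric $\rho(h,h')=\sqrt{q((h\triangle h')\cap W^*)}$. Then the selection stage satisfies*
$$\mathbb E\,\mathcal L(\hat h)\le\mathcal L(h^*)+C\Big(\int_0^\infty\sqrt{\log\mathcal N(r)}\,dr+\log(e|\mathcal H|)\Big).$$

Several parts of the learner have precedents:

1. Memorization is due to Ben-David & Urner (2014). Bousquet & Zhivotovskiy (2021) combine it with an aggregation of near-optimal hypotheses.
2. Mathiasen et al. (2026) bound the excess risk optimally in terms of the *probability* of the comparator's mistakes. Theorem 3 uses the entropy of the class on those mistakes.
3. Listing one hypothesis for each trace on a sample follows Hopkins et al. (2022). Combining two independent fits to remove a logarithm, as in our repetition rule, follows Aden-Ali et al. (2024).

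### 4.2. Screening Rules

The list should be short, and one of its members should contain nearly all of the comparator's positive mass. We give three rules. The learner uses the one with the best guarantee in Lemma 2, a choice that depends only on $d,D,n,u$.

**Covering.** Given a $q$-sample $S$, choose a finite nonempty $\mathcal G\subseteq\mathcal F$ minimizing
$$\log|\mathcal G|+\max_{f\in\mathcal F}\min_{g\in\mathcal G}|S\cap Y\cap(f\setminus g)|.$$

**Repetition.** For $i=1,2$, let $S_i$ consist of the positive points of the $i$th $q$-sample that also occur in the $i$th unlabeled block. Represent each trace on $S_i$ by the first hypothesis with that trace, in a fixed enumeration of $\mathcal F$. List all unions of a representative for $S_1$ and a representative for $S_2$.

**Equal ranks ($d=1$).** Consider only points that lie in some hypothesis. Write $x\preceq z$ if every hypothesis containing $z$ contains $x$. Each point has at most $D$ predecessors. Any two points of a hypothesis are comparable, since otherwise they would be shattered.

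Take four $q$-samples, keep their positive points, and call the results $S_0,\dots,S_3$. Define the rank
$$r(x)=\max_{f\ni x}|\{z\in f\cap S_0:z\succeq x\}|.$$
Then $x\preceq z$ implies $r(x)\ge r(z)$. Choose an integer $\Delta\ge0$ minimizing $\Delta^{2/3}+\log(1+|\{x:r(x)>\Delta\}|)$.

*Confirm* every point of rank above $\Delta$. Also confirm the points of every triple in $S_1\times S_2\times S_3$ that lies in one hypothesis and has equal ranks. List $\emptyset$ and, for each confirmed point, one hypothesis containing it.

## 5. Conclusion

The minimax risk with deterministic labels has two parts. One is the cost of a labeling that imitates noise, and it remains when the input distribution is known. The other is the cost of not knowing which observed points are rare, and unlabeled data removes it. The exact exponent of $\log\log n$ for a fixed $d\ge2$ remains open. So does the optimal dependence on a confidence parameter, since all our bounds are in expectation.

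---

Appendix A proves the lower bound and the corollary. Appendix B proves the upper bounds, and Appendix C collects the sampling inequalities they use.

## A. Proof of Theorem 1

The theorem follows from two separate bounds.

**Theorem 4 (Lower bound 1).** $R_{d,D}(n,\infty)\gtrsim\min\{\sqrt{d/n},\ dm^{1/3}/n\}$.

**Theorem 5 (Lower bound 2).** *There is a universal constant $\sigma_0$ with the following property. Let $\alpha\in\{\frac23,\frac d{d+2}\}$ and $\sigma=\min\{J^\alpha,\sqrt{m/\kappa}\}$. If $\sigma\ge\sigma_0$ and $m\le J^3$, then $R_{d,D}(n,u)\gtrsim d\sigma/n$.*

*Proof of Theorem 1.* Theorem 4 applies to every $u$, because a learner that knows $P$ can draw its own unlabeled data. If a condition of Theorem 5 fails, then $\sigma\lesssim m^{1/3}$ and Theorem 4 suffices. Otherwise we average the two bounds. ∎

*Proof of Corollary 1.* For part 1, the bounds coincide if $J^{2/3}\ge\sqrt m$. Otherwise $J<m$, so $J\le e^d$ and $J^{2/(d+2)}\le e^2$. Parts 2 and 3 follow by substitution, using $n/d\ge J$.

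For the lower bound in part 4, take $D=\lceil J^{4/3}\rceil$. For the upper bound, note that the construction in Section A.1 with $d=1$ needs only two hypotheses. Hence every class of diameter exactly $D$ has $R(\mathcal F;n,\infty)\gtrsim\min\{n^{-1/2},D^{1/3}/n\}$, also when $D=\infty$. The ratio is therefore $O(1)$ for infinite $D$. For finite $D$ it is $\lesssim1+\min\{J^{2/3},\sqrt D\}/D^{1/3}\le1+J^{2/9}$. ∎

### A.1. Proof of Theorem 4

Take $d$ disjoint groups of $b=\lfloor m\rfloor$ points, and let $\mathcal F$ consist of all unions of groups. Give each group probability $s/n$, spread uniformly. Put any remaining probability on a negative point outside the groups. Draw a uniform sign $\epsilon_j$ for each group. Make each point of group $j$ positive independently with probability $(1+\theta\epsilon_j)/2$.

Suppose $b\ge16$. Let $s=\min\{n/d,(b/16)^{2/3}\}\ge1$ and $\theta=1/(4\sqrt s)$, and view labels and predictions as signs. The hypothesis that follows the $\epsilon_j$ has expected correlation $\theta$ with each label in the groups.

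A fixed point of group $j$ is observed with probability at most $s/b\le\theta/4$. If it is not observed, its label has mean $\theta\epsilon_j$ given the signs and the data. So the learner's expected correlation with this label is at most $\theta/4+\theta\cdot\mathrm{TV}$, where $\mathrm{TV}$ is the total variation distance between the laws of the data under $\epsilon_j=\pm1$.

Each distinct observed point of the group contributes at most $3\theta^2$ to the KL divergence. Pinsker's inequality gives $\mathrm{TV}\le\sqrt{3s\theta^2/2}\le1/2$. The expected excess error is therefore at least
$$\frac12\cdot\frac{ds}n\cdot\frac\theta4=\frac{d\sqrt s}{32n}.$$

If $b<16$, take $\theta=1$ and $s=1/2$. Each group is unobserved with probability at least $1/2$, so the expected excess error is at least $d/(8n)$. ∎

### A.2. Proof of Theorem 5

We work in a Poisson experiment and return to fixed sample sizes at the end. An instance consists of intensities $t_x$ and a set $Y$. Independently, each $x$ occurs $A_x\sim\mathrm{Poisson}(t_x)$ times with its label and $U_x\sim\mathrm{Poisson}(\kappa t_x)$ times without it. The *regret* of $h$ is $t(h\triangle Y)-\min_ft(f\triangle Y)$.

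**Building the class.** Fix positive integers $k$ and $\ell$, integers $2\le L_1\le\dots\le L_\ell$, a prime $p\in[\ell,2\ell]$, and a real number $s$ such that
$$s\ge10^4k^2,\qquad\kappa s^2\le k\ell.\tag{1}$$
The points are the pairs $(i,v)$ with *position* $i\in\{1,\dots,\ell\}$ and $v\in\mathbb F_p^{L_i}$. There are $N_i=p^{L_i}$ points at position $i$. For a polynomial $g$ of degree less than $k$ with coefficients in $\mathbb F_p^{L_\ell}$, let
$$f_g=\{(i,\ \text{first }L_i\text{ coordinates of }g(i)):1\le i\le\ell\}.$$
The class consists of $\emptyset$ and all the $f_g$. Its diameter is at most $2\ell$.

Its VC dimension is at most $k$. Indeed, take $k+1$ points of one hypothesis. By interpolation, every hypothesis containing the $k$ points of largest position also contains the remaining one.

For a set $B$ of positions, let $\mathrm{top}(B)$ be the sum of the $k$ largest $L_i$ with $i\in B$, or of all of them if $|B|\le k$. The values of a uniform polynomial at $k$ positions are independent and uniform. Hence, for fixed $g^*$ and uniform $g$,
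$$\Pr(f_g\text{ and }f_{g^*}\text{ agree at all positions in }B)\le p^{-\mathrm{top}(B)}.\tag{2}$$

**Two priors.** Let $a=s/\ell$ and $\tau_i=k/\sqrt{N_i}$. By (1), $\tau_i\le a$ and $\kappa a\le10^{-4}$.

Under the *null* prior, each point is independently a decoy with probability $1/\ell$. A decoy at position $i$ is positive and has intensity $\tau_i$. Every other point is negative and has intensity $a$.

Under the *planted* prior, we do the same, then draw $g^*$ uniformly and make all points of $f_{g^*}$ positive with intensity $a$. Let $\mathbb P_0$ and $\mathbb P_1$ denote the two laws.

For the point $x$ of $f_{g^*}$ at position $i$, put $c_i=A_x+U_x$ if $A_x\ge1$, and $c_i=0$ otherwise. Call position $i$ a *hit* if $c_i\ge1$, a *single* if $c_i=1$, and a *double* if $c_i=2$. The pattern $(c_i)$ is *admissible* if every hit is a single or a double, there are at most $k$ doubles, and every set $B$ of hits that contains a single satisfies
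$$\sum_{i\in B}c_iL_i/2\le\mathrm{top}(B)-2\ell.\tag{3}$$

**Lemma 1.** *If the pattern is admissible with probability at least $3/4$, then every learner has expected regret at least $s/2000$ under the equal mixture of the two priors.*

*Proof.* We first show that the priors are hard to tell apart. Let $\lambda_x$ be the likelihood ratio of the observation at $x$, for a planted point against a null point. If $A_x=0$, then $\lambda_x\le(1-1/\ell)^{-1}$. If $x$ is seen to be positive, then $\lambda_x\le\ell(a/\tau_i)^{A_x+U_x}$. By (1), this is at most $\ell\sqrt{N_i}$ for a single and at most $N_i/k$ for a double.

The likelihood ratio of all the data is $\Lambda=\mathbb E_g\prod_{x\in f_g}\lambda_x$. Under $\mathbb P_1$, condition on $g^*$ and on the observations in $f_{g^*}$. The factors outside $f_{g^*}$ are independent with mean one. The factors in $f_{g^*}$ that are not hits contribute at most $(1-1/\ell)^{-\ell}\le4$. Writing $\lambda_i$ for the factor of $f_{g^*}$ at position $i$, (2) bounds the conditional mean of $\Lambda$ by
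$$4\sum_{B\subseteq\text{hits}}p^{-\mathrm{top}(B)}\prod_{i\in B}\lambda_i.$$
Suppose the pattern is admissible. The sets consisting only of doubles contribute at most $(1+1/k)^k\le e$ to the sum. By (3), the other sets contribute at most $2^\ell\ell^\ell p^{-2\ell}\le1$. The conditional mean is thus at most 15, and Markov's inequality gives $\mathbb P_1(\Lambda>60)\le1/2$. So every event $E$ determined by the data satisfies
$$\mathbb P_1(E)\le\tfrac12+60\,\mathbb P_0(E).\tag{4}$$

We now bound the regret. Let $H$ be the set of points with $A_x=0$ that the learner labels positive, and let $E=\{|H|>\ell/2\}$.

Under the null prior, compare the learner with $\emptyset$. Given the data, a point with $A_x=0$ is a decoy with odds at most $e^{(1+\kappa)a}/(\ell-1)\le1/3$. Labeling it positive therefore costs at least $3a/4-\tau_i/4\ge a/2$ in expectation. The expected gain on decoys with $A_x\ge1$ is at most $\sum_iN_i\tau_i^2/\ell=k^2$. The expected regret is at least
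$$\frac s4\,\mathbb P_0(E)-k^2.$$

Under the planted prior, compare the learner with $f_{g^*}$. Given $g^*$, the same argument shows that the points outside $f_{g^*}$ contribute at least $-k^2$. The points inside contribute $a|f_{g^*}\setminus\hat h|$. Off $E$, the learner omits at least $\ell/2$ of them, less the number of hits. The expected number of hits is at most $s$, and $as\le k$. The expected regret is at least
$$\frac s2\,\mathbb P_1(E^c)-2k^2.$$

By (4), the two bounds sum to at least $s/480-3k^2$. The claim follows from (1). ∎

**Choosing the parameters.** Let $c$ be a small universal constant, and let $\sigma_0$ be large in terms of $c$. Set
$$j=\min\{\lceil d/2\rceil,\lceil\log\sigma\rceil\}\ \text{ for }\alpha=\tfrac d{d+2},\qquad j=1\ \text{ for }\alpha=\tfrac23.$$
In both cases take
$$k=2j-1\le d,\qquad\ell=\lfloor km/2\rfloor,\qquad s=cj\sigma.$$
Then $\kappa s^2\le c^2j^2m\le3c^2j\ell$, and (1) holds.

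The $c_i$ are independent. Factorial moments of the Poisson counts give
$$\Pr(c_i\ge1)\le a,\qquad\Pr(c_i\ge2)\le2\kappa a^2,\qquad\Pr(c_i\ge3)\le2\kappa^2a^3.$$
By Markov's inequality, except with probability $6c^2+2k^2/s$, all $c_i$ are at most 2 and there are at most $j-1$ doubles. It remains to choose the $L_i$ so that (3) is likely to hold.

*The case $\alpha=d/(d+2)$.* Let $T=\lceil\sigma^{1+1/j}/10\rceil$. The choice of $j$ gives $\sigma^{1+1/j}\le eJ$, so $T\le J/3$. Also $T\le\ell$, since $\sigma^2\le m$. Divide the positions into $T$ consecutive groups of size at most $2\ell/T$, and put $L_i=6\ell\,4^{r-1}$ in group $r$. The probability that some group has more than $j$ hits is at most
$$T\,\frac{(2s/T)^{j+1}}{(j+1)!}\le(20ec)^{j+1}.$$

Suppose that no group does. Order the singles of $B$ by decreasing $L_i$, and let $\Sigma\ge6\ell$ be the sum of the first $j$ values, or of all values if there are fewer. Moving $j$ places down this list divides $L_i$ by at least 4. So the singles contribute at most $\frac12\cdot\frac43\Sigma\le\Sigma-2\ell$ to the left side of (3). The doubles and the first $j$ singles number at most $k$, so $\mathrm{top}(B)$ is at least $\Sigma$ plus the contribution of the doubles. This proves (3).

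*The case $\alpha=2/3$.* Here $k=1$ and there are no doubles. Let
$$T=\lceil\sigma^{3/2}/10\rceil\le J/3,\qquad w=\ell/T,\qquad z_i=2^{i/w},\qquad L_i=\lceil30\ell^2z_i\rceil.$$
For (3), it suffices that at each hit $L_i$ exceeds the sum of the values at all earlier hits by at least $4\ell$. This is clear at the first hit.

Let $V_i=z_i^{-1}\sum_{\text{hits }i'<i}z_{i'}$, so that $\mathbb EV_i\le3aw/2$. Call a pair of hits $i<i'$ *bad* if $i'-i<2wV_i$. Since $V_i$ depends only on positions before $i$, the expected number of bad pairs is at most
$$\sum_ia^2\cdot2w\,\mathbb EV_i\le3s^3/T^2\le300c^3.$$
Suppose there is no bad pair. As $2^y\ge1+2y/3$, consecutive hits $i<i'$ satisfy
$$z_{i'}-z_i(1+V_i)\ge z_i\,\frac{i'-i}{6w}\ge\frac1{6\ell}.$$
Multiplying by $30\ell^2$ and subtracting at most $\ell$ for rounding gives the required margin.

In both cases, for small $c$, the pattern is admissible with probability at least $3/4$.

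**Returning to fixed sample sizes.** Take $\lfloor d/k\rfloor$ disjoint copies of the construction, with independent priors. A hypothesis is a union of one hypothesis from each copy. This class has VC dimension at most $d$ and diameter at most $D$. Regret adds over the copies, and the data from other copies is independent of any given copy. By Lemma 1, every learner has expected regret $\gtrsim d\sigma$.

Since $m\le J^3$, we have $\ell\le J^4$. Also $L_\ell\le31\ell^24^{J/3}$. For $J\ge\sigma_0$, the total intensity of one copy is therefore at most
$$\ell(2\ell)^{L_\ell}\le\exp(e^J-e)=n/d.$$
Add a negative point of intensity $2n$ outside all hypotheses. The total intensity $|t|$ now lies in $[2n,3n]$.

In random order, the Poisson data are independent draws from $P=t/|t|$. They include $n$ labeled and $u$ unlabeled examples except with probability $2e^{-n/4}$. Running a near-minimax learner on these examples shows that
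$$d\sigma\lesssim3n\big(R_{d,D}(n,u)+2e^{-n/4}\big).$$
Since $ne^{-n/4}$ is bounded and $\sigma\ge\sigma_0$, the theorem follows. ∎

## B. Proof of Theorem 2

Fix a comparator $f^*\in\mathcal F$ and let $W=f^*\triangle Y$. Define
$$G=\sum_{x\in W}t_xq_x,\qquad Q=\sum_{x\in Y}t_xq_x,\qquad\Gamma=\log(e+m+Q/d).$$
Since $q_x^2\le t_xq_x\le1$, we have $\sum_{x\in Y}q_x^2\le Q\le G+D$. The mass missed by the list is
$$\delta=\min_{g\in\mathcal G}q\big((f^*\cap Y)\setminus g\big).$$

**Lemma 2.** *We have $\mathbb E[\log|\mathcal G|+\delta]\lesssim d(\Gamma+\sigma)$, where $\sigma=J$ for covering, $\sigma=\sqrt{m/\kappa'}$ for repetition, and $\sigma=J^{2/3}$ for equal ranks.*

We first deduce Theorem 2, and then prove Theorem 3 and Lemma 2.

*Proof of Theorem 2.* The data fail to fill the blocks with probability $e^{-\Omega(n)}$, which adds $O(1/n)$ to the risk. We may therefore analyze the ideal Poisson blocks.

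A mistake of $\hat h$ at $x$ survives memorization with probability $e^{-t_x}$. So the final classifier errs on expected $t$-mass $\mathbb E\mathcal L(\hat h)$. On the other hand, $t_x=q_xe^{t_x}\ge q_x+t_xq_x$, so $t(W)\ge\mathcal L(f^*)+G$. The expected excess error over $f^*$ is thus at most
$$\frac{20}n\big(\mathbb E\mathcal L(\hat h)-\mathcal L(f^*)-G\big).\tag{5}$$

Condition on $\mathcal G$. Let $g$ attain $\delta$, and put $h^*=g\cap f^*$. Its set of mistakes $W^*$ lies in $W\cup((f^*\cap Y)\setminus g)$. Hence
$$\mathcal L(h^*)\le\mathcal L(f^*)+\delta,\qquad Q^*:=\sum_{x\in W^*}q_x^2\le G+\delta.$$
Members of $\mathcal G$ have at most $2D$ points, so Sauer's lemma gives $\log|\mathcal H|\le\log|\mathcal G|+Cd\log(e+m)$.

Every member of $\mathcal H$ has the form $(f_1\cup f_2)\cap f_3$. For two sets of this form, the Cauchy–Schwarz inequality gives
$$\rho(h,h')^4\le2D\sum_{x\in(h\triangle h')\cap W^*}q_x^2.$$
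Let $r_0=(2DQ^*)^{1/4}$, so that $\mathcal N(r)=1$ for $r\ge r_0$. For $r<r_0$, apply Haussler's bound to each of $f_1,f_2,f_3$, using the distribution $q_x^2/Q^*$ on $W^*$. This gives $\log\mathcal N(r)\lesssim d\log(er_0/r)$. The integral in Theorem 3 is therefore $\lesssim\sqrt d\,(DQ^*)^{1/4}$.

By Young's inequality, $C\sqrt d\,(DQ^*)^{1/4}\le Q^*/2+C'dm^{1/3}$. Theorem 3 and Lemma 2 now give
$$\mathbb E\mathcal L(\hat h)\le\mathcal L(f^*)+G/2+Cd\,(m^{1/3}+\Gamma+\sigma).$$
Finally, $\Gamma\le\log(e+2m)+\log(1+G/d)$, so $Cd\,\Gamma\le G/2+C'dm^{1/3}$. Thus (5) is $\lesssim d(m^{1/3}+\sigma)/n$. Since $\sqrt{m/\kappa'}\le1+\sqrt{m/\kappa}$, the best screening rule gives the claim. ∎

### B.1. Proof of Theorem 3

Let $I$ be the entropy integral and $K=\log(e|\mathcal H|)$. The idea is that a good hypothesis which cannot be improved by voting differs from other such hypotheses largely on $W^*$.

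**The gain from voting.** Let $\xi\ge0$ be the maximum of $|S\cap T|-2q(T)$ and $q(T)-2|S\cap T|$ over all sets $T$ of the form $A(f,g,h)$ or $B(f,g,h)$. Chernoff's bound and a union bound give $\Pr(\xi>C(K+z))\le e^{-z}$ for $z\ge1$.

The majority vote of $f,g,h$ has loss $\mathcal L(f)-q(A)+q(B)$. The definitions of $\gamma$ and $\xi$ therefore give
$$\mathcal L(\hat h)\le\mathcal L(\hat f)-2\gamma(\hat f)+2\xi,\tag{6}$$
and, for all $f,g,h$,
$$q(A(f,g,h))-16\,q(B(f,g,h))\le8\gamma(f)+9\xi.\tag{7}$$

**Distances between good hypotheses.** For $s>0$, let $\mathcal H_s=\{f\in\mathcal H:\mathcal L(f)\le\mathcal L(h^*)+2s\}$. Let $\eta_s\ge0$ be the maximum of the left side of (7) over $f\in\mathcal H_s$ and $g,h\in\mathcal H$. This number is not random.

For $f,f'\in\mathcal H_s$, the part of $f\triangle f'$ outside $W^*$ is the disjoint union of $A(f,f',h^*)$ and $A(f',f,h^*)$. The part inside $W^*$ is the disjoint union of $B(f,f',h^*)$ and $B(f',f,h^*)$. Hence
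$$q(f\triangle f')\le17\rho(f,f')^2+2\eta_s.\tag{8}$$

**Chaining.** Let $\zeta_f=|S\cap(f\triangle Y)|-\mathcal L(f)$ and $Z_s=\max_{f,f'\in\mathcal H_s}(\zeta_f-\zeta_{f'})$. The difference $\zeta_f-\zeta_{f'}$ is a sum of independent centered terms bounded by 1, and its variance is at most $q(f\triangle f')$.

Let $e_i$ be the least radius of a $\rho$-net inside $\mathcal H_s$ with at most $2^{2^i}$ members. Then $\sum_{i\ge0}2^{i/2}e_i\lesssim I$. The $\rho$-diameter of $\mathcal H_s$ is also $\lesssim I$.

Given $z\ge1$, let $i_0$ be the least integer with $2^{i_0}\ge z$. Chain from $h^*$ through the nets of levels $i_0,\dots,i_1$, where the last net is all of $\mathcal H_s$ and $2^{i_1}\lesssim K+z$. Level $i$ has at most $2^{2^{i+1}}$ links. By Bernstein's inequality and (8), except with probability $e^{-2^{i+1}}$, each link at level $i>i_0$ contributes at most
$$C\big(2^{i/2}(e_{i-1}+\sqrt{\eta_s})+2^i\big).$$
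At level $i_0$ the same holds with the diameter in place of $e_{i-1}$. Summing over the levels, with probability at least $1-e^{-z}$,
$$Z_s\le C\big(I\sqrt z+\sqrt{\eta_s(K+z)}+K+z\big)\le\frac{\eta_s}{100}+C'(I+K)z.\tag{9}$$

**Localization.** Let $X=\mathcal L(\hat f)-\mathcal L(h^*)$. Let $E_s$ be the event that $s<X\le2s$ and $\mathcal L(\hat h)>\mathcal L(h^*)+2\xi$. On $E_s$, (6) gives $\gamma(\hat f)<X/2$. The optimality of $\hat f$ then gives, for every $f\in\mathcal H_s$,
$$0\le\gamma(f)\le\mathcal L(f)-\mathcal L(h^*)-X/2+Z_s.$$
Taking $f=h^*$ shows that $s\le2Z_s$. Hence $\gamma(f)\le5Z_s$ on $\mathcal H_s$, and (7) gives $\eta_s\le40Z_s+9\xi$.

If (9) and $\xi\le C(K+z)$ also hold, it follows that $s<C_1(I+K)z$ for a universal constant $C_1$. So $\Pr(E_s)\le2e^{-z}$ when $s=C_1(I+K)z$.

By (6), we always have $\mathcal L(\hat h)-\mathcal L(h^*)\le X+2\xi$. Taking $z=2^i$ and summing,
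$$\mathbb E\mathcal L(\hat h)-\mathcal L(h^*)\le2\,\mathbb E\xi+C_1(I+K)\Big(1+\sum_{i\ge0}2^{i+2}e^{-2^i}\Big)\lesssim I+K.\qquad∎$$

### B.2. Proof of Lemma 2

Call a positive point *heavy* if $q_x>1/(2m)$, and *light* otherwise. There are at most $4m^2Q$ heavy points. For a $q$-sample, let $V$ be the largest number of sampled light points in one hypothesis. We first show that
$$\mathbb EV\lesssim d(J+\Gamma).\tag{10}$$

Let $b_i=2^{2^i}$, and let $i^*\lesssim J$ be the first index $i\ge0$ with $b_i\ge n/d$. For $i<i^*$, layer $i$ consists of the positive points with $1/(mb_i^2)<q_x\le1/(mb_i)$. Layer $i^*$ consists of the remaining light points.

Each hypothesis has $q$-mass at most $d/b_i$ in layer $i$. The whole layer has mass at most $Qmb_i^2$ if $i<i^*$, and at most $n\le db_i$ if $i=i^*$. By Lemma 3(b), layer $i$ contributes $\lesssim d(1+2^{-i}\Gamma)$ to $\mathbb EV$. Summing over the layers proves (10).

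**Covering.** Consider the list with one hypothesis for each trace on the heavy points. By Sauer's lemma, its objective value is at most $Cd\,\Gamma+V$. The same bound holds for the chosen list, so
$$\log|\mathcal G|+\delta\le2(Cd\,\Gamma+V)+\sup_T\big(q(T)-2|S\cap T|\big),$$
where $T$ ranges over the sets $(f^*\cap Y)\setminus g$ with $g\in\mathcal F$. These sets form a class of VC dimension at most $d$ on at most $D$ points. Lemma 3(a) and (10) finish the proof.

**Repetition.** Each $S_i$ contains $x\in Y$ independently with probability $\beta_x=q_x(1-e^{-\kappa't_x})$. Since $\beta(Y)\le mQ$, Sauer's lemma and Jensen's inequality give $\mathbb E\log|\mathcal G|\lesssim d\,\Gamma$.

Let $f_i$ represent the trace of $f^*$ on $S_i$, and let $T_i=(f^*\cap Y)\setminus f_i$. The sets $T_1,T_2$ are independent and identically distributed, and $T_i\cap S_i=\emptyset$. Put $\pi_x=\Pr(x\in T_1)$. For $j\ge0$, let $M_j$ be the $\beta$-mass of $\{x:2^{-j-1}<\pi_x\le2^{-j}\}$. Lemma 3(a), applied on this set, gives
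$$2^{-j-1}M_j\lesssim d\log(e+M_j/d).$$
Hence $M_j\lesssim d(j+1)2^j$, and
$$\mathbb E\,\beta(T_1\cap T_2)=\sum_x\beta_x\pi_x^2\le\sum_j4^{-j}M_j\lesssim d.$$

We have $\beta_x\ge\frac12q_x\min\{1,\kappa'q_x\}$. By the Cauchy–Schwarz inequality, every $T\subseteq f^*\cap Y$ satisfies
$$q(T)\le2\beta(T)+\sqrt{2D\beta(T)/\kappa'}.$$
Taking $T=T_1\cap T_2$ gives $\mathbb E\delta\lesssim d+d\sqrt{m/\kappa'}$.

**Equal ranks.** Let $V$ refer to $S_0$. A point of rank above $V$ precedes a heavy point, so there are at most $4Dm^2Q$ such points. By the choice of $\Delta$, (10) and Jensen's inequality,
$$\mathbb E\big[\Delta^{2/3}+\log(1+|\{x:r(x)>\Delta\}|)\big]\lesssim J^{2/3}+\Gamma.\tag{11}$$

Next we count the confirmed triples. Let $T_x=\{z\in Y:z\succeq x,\ r(z)=r(x)\}$. Call $z$ *pivotal* if $r(x)$ is larger when computed from $S_0\cup\{z\}$ than from $S_0\setminus\{z\}$. This event is independent of whether $z\in S_0$.

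Every $z\in T_x\setminus S_0$ is pivotal, because adding $z$ raises $r(z)$. At most $D$ points of $S_0$ are pivotal, because they all lie in any hypothesis attaining $r(x)$. Therefore
$$\mathbb E\,q(T_x)\le\sum_{z\in Y}q_z\Pr(z\text{ is pivotal})+\sum_{z\in Y}q_z^2\le D+Q.$$

In a confirmed triple, two of the points, $x$ and $y$, precede the third, $z$. Use $q_xq_y\le(q_x^2+q_y^2)/2$ and the fact that $z$ has at most $D$ predecessors. The expected number of confirmed triples is then at most
$$3D\sum_{x\in Y}q_x^2\,\mathbb E\,q(T_x)\le3DQ(D+Q).$$
With (11), this gives $\mathbb E\log|\mathcal G|\lesssim J^{2/3}+\Gamma$.

It remains to bound $\delta$. Condition on $S_0$, and list $f^*\cap Y$ in decreasing $\preceq$ order. Ranks are nondecreasing along this list. If a point is confirmed, some member of $\mathcal G$ contains it and all later points. So we need only consider the initial part of the list, where ranks are at most $\Delta$.

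Cut each run of equal rank into consecutive pieces of $q$-mass at most 2, all but the last having mass at least 1. Say that a piece *succeeds* if it meets each of $S_1,S_2,S_3$. A successful piece contains a confirmed point, so $\delta$ is at most the mass of the pieces up to and including the first success, or of all pieces if none succeeds. Pieces succeed independently, and a piece of mass $\mu$ succeeds with probability $\pi\ge(\mu/3)^3$.

At most $\Delta+1$ pieces have mass below $(\Delta+1)^{-1/3}$. They contribute at most $(\Delta+1)^{2/3}$ in total. Every other piece has $\mu\le27(\Delta+1)^{2/3}\pi$. The sum of the success probabilities of the pieces counted in our bound on $\delta$ has expectation at most 1. Hence $\mathbb E[\delta\mid S_0]\le28(\Delta+1)^{2/3}$, and (11) completes the proof. ∎

## C. Utility Lemmas

We use two standard facts about a class of VC dimension at most $d$.

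- **Sauer's lemma.** The logarithm of the number of traces on $N$ points is $\lesssim d\log(e+N/d)$.
- **Haussler's bound** (Haussler, 1995). For every distribution and every $\varepsilon\in(0,1]$, there are at most $(C/\varepsilon)^d$ members of the class such that each member disagrees with one of them with probability at most $\varepsilon$.

**Lemma 3.** *Let $S$ contain each point $x$ independently with probability $q_x$, where $\sum_xq_x\le M$. Let $\mathcal T$ be a countable class of VC dimension at most $d$.*

*(a) Both $\mathbb E\sup_T(|S\cap T|-2q(T))$ and $\mathbb E\sup_T(q(T)-2|S\cap T|)$ are $\lesssim d\log(e+M/d)$.*

*(b) If $b\ge2$ is an integer and $q(T)\le d/b$ for all $T\in\mathcal T$, then*
$$\mathbb E\sup_T|S\cap T|\lesssim\frac{d\log(e+bM/d)}{\log b}.$$

*Proof.* (a) Let $S'$ be an independent copy of $S$. By Jensen's inequality, both quantities are at most $\mathbb E\sup_T(|S\cap T|-2|S'\cap T|)$. Condition on $S\cup S'$ and $S\cap S'$. Points of $T$ in both samples contribute $-1$. Points in exactly one contribute $1$ or $-2$, independently and with equal probability.

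Since $(e^{1/4}+e^{-1/2})/2\le1$, the exponential moment bound shows that the conditional expectation is at most four times the logarithm of the number of traces on $S\cup S'$. Apply Sauer's lemma and Jensen's inequality.

(b) Draw $b$ independent copies of $S$, and let $N_x$ be the number of copies containing $x$. Including each $x$ independently with probability $N_x/b$ recovers the law of $S$. Given the copies, $\mathbb E\,b^{|S\cap T|}\le e^{N(T)}$. The conditional expectation of $\sup_T|S\cap T|$ is therefore at most
$$\frac{\log(\text{number of traces on }\{x:N_x>0\})+\sup_TN(T)}{\log b}.$$
Part (a), applied on $\mathcal X\times\{1,\dots,b\}$, gives $\mathbb E\sup_TN(T)\le2d+Cd\log(e+bM/d)$. Sauer's lemma and Jensen's inequality bound the other term. ∎
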